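\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\def\RR{{\mathbb R}}
\def\QQ{{\mathbb Q}}
\def\EE{{\mathbb E}}
\def\calC{{\cal C}}
\def\calI{{\cal I}}
\def\Ent{{\mathsf H}}
\def\BIS{\#{\rm BIS}}
\newcommand{\ZeroExt}[1]{\ensuremath{{\tt 0\mbox{-}Ext}[{#1}]}}
\newcommand{\CountExt}[1]{\ensuremath{\#{\tt 0\mbox{-}Ext}_\beta[{#1}]}}
\newcommand{\myparagraph}[1]{\medskip\noindent{\bf #1~~}}

\begin{document}

\title{\Large\bf Counting $0$-extensions:\\ a dichotomy for ferromagnetic languages with constants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimum $0$-extension problem for a fixed metric $\mu$ is solvable in polynomial time if $\mu$ is orientable modular, and is NP-hard otherwise. We classify the same problem at positive temperature, where the task is to approximate the partition function $Z$.

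The classification is not restricted to metrics. Let $\Phi$ be a fixed finite set of nonnegative rational weight functions, of any arities, on any finite domain. Assume that $\Phi$ contains the constants and a {\em ferromagnetic interaction}: a symmetric matrix with connected support that equals $1$ on the diagonal and is smaller than $1$ elsewhere. If the functions in $\Phi$ are log-supermodular on a common distributive lattice, then for each fixed $\varepsilon>0$ one can estimate $\ln Z$ within $\varepsilon n$ in randomized polynomial time, where $n$ is the number of variables. Otherwise this task is NP-hard for some $\varepsilon>0$, even on instances of bounded degree.

The metrics on the tractable side are the finite sublattices of $(\RR^d,\ell_1)$, at every temperature. For these metrics, approximating $Z$ to arbitrary relative accuracy is equivalent to $\BIS$. For the same class of languages we also prove a converse of Ruozzi's graph cover inequality, and show that hardness persists in every uniform external field unless $\Phi$ is log-supermodular on a modular lattice.
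\end{abstract}

\section{Introduction}

Let $(V,\mu)$ be a finite metric space with $q=|V|\ge 2$ points, and let $F$ be a fixed family of nonempty subsets of $V$. The {\em generalized minimum $0$-extension problem} $\ZeroExt{\mu,F}$ of Dvorak and Kolmogorov~\cite{DK} can be written as
\begin{equation}\label{eq:min}
\min_{x\in U_1\times\dots\times U_n} f(x),\qquad f(x)=\sum_{i<j}c_{ij}\,\mu(x_i,x_j).
\end{equation}
Here $c_{ij}\ge0$, and each list $U_i$ is a singleton, a member of $F$, or all of $V$. We study the associated {\em partition function} at inverse temperature $\beta>0$:
\begin{equation}\label{eq:Z}
Z=\sum_{x\in U_1\times\dots\times U_n} e^{-\beta f(x)}.
\end{equation}
In a Markov random field with energy $f$, problem~\eqref{eq:min} asks for a most likely labeling, while~\eqref{eq:Z} is needed to compute the probability of a labeling. The two-point metric gives the ferromagnetic Ising model with boundary conditions, a path gives the solid-on-solid model, and the uniform metric gives the Potts model.

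The tractable cases of~\eqref{eq:min} are explained by a theory of discrete convexity on orientable modular graphs~\cite{Hirai,DK}. We determine how much of this tractability remains when the minimum is replaced by a sum.

\subsection{Complexity classifications}

Let $I(x,y)=\{z:\mu(x,z)+\mu(z,y)=\mu(x,y)\}$. Let $H_\mu$ be the graph on $V$ in which distinct $x,y$ are adjacent if $I(x,y)=\{x,y\}$. With edge lengths given by $\mu$, its path metric is $\mu$. A {\em median} of $x,y,z$ is a point of $I(x,y)\cap I(y,z)\cap I(x,z)$.

Suppose that $F$ consists of pairs. Graph $H_\mu$ is {\em $F$-orientable modular} if all triples have medians and $H_\mu$ has an orientation with two properties: opposite edges of each $4$-cycle point the same way, and for each pair in $F$ all shortest paths are directed from one fixed end of the pair to the other. The next theorem is due to Karzanov~\cite{Karzanov98,Karzanov04} and Hirai~\cite{Hirai} for $F=\varnothing$.

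\begin{theorem}[\cite{DK}]\label{th:DK}
Let $\mu$ be rational and $F\subseteq\binom V2$. Problem $\ZeroExt{\mu,F}$ is polynomial-time solvable when $H_\mu$ is $F$-orientable modular, and NP-hard in all other cases.
\end{theorem}

For partition functions we use the following terminology, where $n$ is the number of variables.
\begin{itemize}
\item A problem is {\em approximable} if, for every fixed $\varepsilon>0$, a randomized polynomial-time algorithm decides whether $Z=0$ and, if not, returns a number within $\varepsilon n$ of $\ln Z$ with probability at least $3/4$.
\item A problem is {\em hard} if there are constants $c>0$ and $\Delta$ such that estimating $\ln Z$ within $cn$ is NP-hard, even when $Z>0$ and each variable occurs in at most $\Delta$ terms.
\end{itemize}
No problem is both, unless ${\tt NP}\subseteq{\tt BPP}$. For the finer task of approximating $Z$ within a factor $1+\varepsilon$ we use approximation-preserving (AP) reductions~\cite{DGGJ}. The reference problem there is $\BIS$, counting independent sets in bipartite graphs.

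\myparagraph{Our results}
Let $\CountExt{\mu,F}$ be the problem of computing~\eqref{eq:Z}. The $c_{ij}$ are integers given in unary, and we assume that the numbers $e^{-\beta\mu(x,y)}$ are rational.

Call $\mu$ {\em $F$-distributive} if $V$ can be identified with a sublattice of some cube $\{0,1\}^d$ so that every member of $F$ is a sublattice and
\[
\mu(x,y)=\sum_{k=1}^d \alpha_k\,|x_k-y_k|\qquad\text{for some }\alpha_1,\dots,\alpha_d>0 .
\]
For $F=\varnothing$ this says that $(V,\mu)$ is isometric to a sublattice of $(\RR^d,\ell_1)$ for some $d$.

\begin{theorem}\label{th:metric}
Fix $\mu$, $F\subseteq 2^V-\{\varnothing\}$ and $\beta>0$ as above. If $\mu$ is $F$-distributive, then $\CountExt{\mu,F}$ is approximable and is equivalent to $\BIS$ under AP-reductions. Otherwise $\CountExt{\mu,F}$ is hard.
\end{theorem}

The criterion does not depend on $\beta$, and it is much more restrictive than that of Theorem~\ref{th:DK}. For example, all trees and the graph $K_{2,3}$ are orientable modular. At positive temperature $K_{2,3}$ is hard, and so is every tree other than a path.

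\subsection{Weighted counting Constraint Satisfaction Problems}

Theorem~\ref{th:metric} follows from a result that assumes no triangle inequality and allows arbitrary additional constraints.

A {\em language} $\Phi$ is a finite set of functions $W:V^k\to\QQ_{\ge0}$, whose arities $k$ may differ. An {\em instance} $\calI$ on variables $x_1,\dots,x_n$ is a list of terms, each applying a function from $\Phi$ to a tuple of distinct variables. We write $W_\calI(x)$ for the product of the terms, and put $Z(\calI)=\sum_{x\in V^n}W_\calI(x)$. We call $\Phi$ approximable or hard if the problem of computing $Z(\calI)$ is so. The $\{0,1\}$-valued indicator of a set $U$ is denoted by $\chi_U$.

\begin{definition}
A {\em ferromagnetic interaction} is a symmetric function $B:V^2\to\QQ_{\ge0}$ such that $B(a,a)=1$ for all $a$, $B(a,b)<1$ for all $a\ne b$, and the pairs with $B(a,b)>0$ form a connected graph. A language is {\em ferromagnetic} if it contains a ferromagnetic interaction and the constants $\chi_{\{a\}}$, $a\in V$.
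\end{definition}

For instance, $\CountExt{\mu,F}$ is given by the ferromagnetic language that consists of $e^{-\beta\mu}$, the constants, and the functions $\chi_U$ for $U\in F$.

Given a lattice on $V$, a function $W:V^k\to\RR_{\ge0}$ is {\em log-supermodular} if
\[
W(x)\,W(y)\le W(x\wedge y)\,W(x\vee y)\qquad\forall x,y\in V^k .
\]
A language is log-supermodular if all its functions are. Our main result is the following.

\begin{theorem}\label{th:main}
Let $\Phi$ be a ferromagnetic language.
\begin{itemize}
\item[\rm(a)] If $\Phi$ is log-supermodular on some distributive lattice on $V$, then $\Phi$ is approximable. Under AP-reductions it is at least as hard as $\BIS$, and it reduces to a log-supermodular language on $\{0,1\}$.
\item[\rm(b)] Otherwise $\Phi$ is hard.
\end{itemize}
\end{theorem}

\myparagraph{Earlier classifications}
Goldberg and Jerrum~\cite{GJ} showed that, with arbitrary local fields, the ferromagnetic Ising model is equivalent to $\BIS$ and the Potts model with $q\ge3$ is NP-hard to approximate. Boolean relations were classified in~\cite{DGJ}. {\em Conservative} languages, which contain all unary functions, were classified by Bulatov et al.~\cite{BDGJM} for $q=2$ and by Chen et al.~\cite{Chen} for all $q$.

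The theorem of Chen et al.\ is the closest predecessor of Theorem~\ref{th:main}. It does not apply here, because adding all unary functions changes the answer. For example, the metric of a $4$-cycle is approximable, but becomes hard once both diagonals are available as lists. With constants as the only unary constraints, Focke, Goldberg and \v{Z}ivn\'y~\cite{FGZ} classified approximate counting of retractions to square-free graphs.

\myparagraph{Algorithms for log-supermodular weights}
There has been recent progress on the Boolean case. Narang~\cite{Narang} gave separations between $\BIS$ and its analogue for general graphs. Liu and Yin~\cite{LiuYin} approximate $\BIS$ at fixed relative accuracy in time $\exp(O(n^{1/3}\log^{4/3}n))$, through a general result on positive log-supermodular weights.

Theorem~\ref{th:main}(a) reduces directly to the Boolean case, for which we claim no priority. We give a complete algorithm because we need polynomial time at accuracy $\varepsilon n$ with zero weights allowed. The main point of Theorem~\ref{th:main} is that ferromagnetic languages have no other approximable cases, unless ${\tt NP}\subseteq{\tt BPP}$.

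\subsection{Discrete convex analysis}

Dvorak and Kolmogorov~\cite{DK} ask whether $L$-convexity on extended modular complexes accounts for all tractable finite-valued languages. Submodular functions on a distributive lattice are among the simplest members of that class. Theorem~\ref{th:main} answers the positive-temperature version of the question for ferromagnetic languages: these members account for everything.

The criterion also has a form that does not refer to complexity. A {\em $k$-cover} of an instance has $k$ copies of each variable and each term. For each argument of each term, the copies of the term are matched bijectively to the copies of the variable in that argument. Ruozzi~\cite{Ruozzi} proved the inequality below for Boolean log-supermodular functions, and deduced that the Bethe approximation is a lower bound on $Z$.

\begin{theorem}\label{th:covers}
For a ferromagnetic language $\Phi$ the following are equivalent.
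\begin{itemize}
\item[\rm(i)] $\Phi$ is log-supermodular on some distributive lattice on $V$.
\item[\rm(ii)] $Z(\calI')\le Z(\calI)^k$ for every instance $\calI$, every $k$ and every $k$-cover $\calI'$ of $\calI$.
\item[\rm(iii)] Condition {\rm(ii)} holds for $k=2$.
\end{itemize}
\end{theorem}

\myparagraph{External fields}
Summation, unlike minimization, depends on a reference measure. One might hope to recover the other orientable modular metrics by choosing this measure well. A {\em field} is a function $w:V\to\QQ_{>0}$, applied once at every variable:
\[
Z_w(\calI)=\sum_{x\in V^n}W_\calI(x)\prod_{i=1}^n w(x_i).
\]
A {\em gadget function} of $(\Phi,w)$ is a function of the form $G(x)=\sum_{y}W_\calI(x,y)\prod_j w(y_j)$.

\begin{theorem}\label{th:fields}
Let $\Phi$ be a ferromagnetic language.
\begin{itemize}
\item[\rm(a)] If $\Phi$ is not log-supermodular on any modular lattice on $V$, then computing $Z_w$ is hard for every field $w$.
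\item[\rm(b)] If $\Phi$ is log-supermodular on a modular lattice with rank function $r$, then for $w(x)=q^{r(x)^2}$ all gadget functions of $(\Phi,w)$ are log-supermodular on that lattice.
\end{itemize}
\end{theorem}

Thus no field helps for the star $K_{1,3}$. For $K_{2,3}$ a suitable field removes the obstruction that our hardness proof uses. We do not determine the complexity in such a field.

\subsection{Summary of contributions}

The central step is a structure theorem (Theorem~\ref{th:structure}). Assuming that gadgets cannot simulate {\sc Max-Cut}, it constructs a lattice on $V$ from the interaction $B$.

We first orient a graph associated with $B$ so that certain $2\times2$ minors of all gadget functions are nonnegative. This adapts the method of Kolmogorov and \v{Z}ivn\'y~\cite{KZ}, which is also used in~\cite{Chen,DK}. We then examine minors in which the energies cancel, so that the sign is decided by the numbers of minimizers. Without a field, two edges leaving the same vertex must span a metric interval with at least four points, which produces joins. A directed path of two edges must span an interval with at most four points, which gives distributivity.

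Section~\ref{sec:background} collects known results. Section~\ref{sec:frustration} states the structure theorem, the hardness theorem and the algorithmic theorem, and derives the results above from them. The structural proofs are in Section~\ref{sec:proofs} and the complexity proofs in Section~\ref{sec:complexity}. Section~\ref{sec:open} lists open questions.

\section{Background}\label{sec:background}

\myparagraph{Lattices}
All lattices are finite. We use the following facts from~\cite{Birkhoff}. A {\em positive valuation} is a strictly increasing function $v$ with $v(x)+v(y)=v(x\wedge y)+v(x\vee y)$. A lattice that has one is modular. A modular lattice is graded, and its rank function is a positive valuation.

A modular lattice that is not distributive contains a {\em diamond}, that is, three distinct elements whose pairwise meets coincide and whose pairwise joins coincide.

A distributive lattice embeds as a sublattice of $\{0,1\}^d$ by recording which join-irreducible elements lie below a given element. In these coordinates a positive valuation has the form ${\rm const}+\sum_k\alpha_kx_k$ with all $\alpha_k>0$.

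\begin{lemma}[{see \cite[Lemma 2.7]{HM}}]\label{lemma:local}
A strictly positive function $G$ on a modular lattice is log-supermodular if $G(x)G(y)\le G(x\wedge y)G(x\vee y)$ whenever $x$ and $y$ both cover $x\wedge y$.
\end{lemma}

\myparagraph{Log-supermodular functions}
Log-supermodularity is preserved by products, positive powers and limits. On distributive lattices it is also preserved by summing over a variable, by the next theorem.

\begin{theorem}[\cite{AD}]\label{th:AD}
Let $f_1,\dots,f_4$ be nonnegative functions on a distributive lattice such that $f_1(x)f_2(y)\le f_3(x\vee y)f_4(x\wedge y)$ for all $x,y$. Then $(\sum f_1)(\sum f_2)\le(\sum f_3)(\sum f_4)$.
\end{theorem}

\begin{theorem}[{\cite[Theorem 4.1]{Ruozzi}}]\label{th:Ruozzi}
If $\calI$ is a Boolean instance with log-supermodular terms and $\calI'$ is a $k$-cover of $\calI$, then $Z(\calI')\le Z(\calI)^k$.
\end{theorem}

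Suppose that $\Phi$ is log-supermodular on a sublattice $V\subseteq\{0,1\}^d$. The {\em Boolean encoding} of an instance replaces each variable by $d$ bits, extends each term by zero, and adds a term $\chi_V$ on each group of $d$ bits. It has log-supermodular terms and the same partition function.

\myparagraph{Complexity}
We need four known results.

\begin{theorem}\label{th:known}\leavevmode
\begin{itemize}
\item[\rm(a)] {\rm\cite{KTZ}} A sum of submodular functions with values in $\QQ\cup\{\infty\}$, each given by a table, can be minimized over a product of finite chains in polynomial time.
\item[\rm(b)] {\rm\cite{BK}} For some $\gamma>0$ it is NP-hard to estimate the maximum cut of a cubic $n$-vertex graph within additive error $\gamma n$.
\item[\rm(c)] {\rm\cite{DGJ}} Counting the Boolean solutions of a system of constraints $x_i\le x_j$ is equivalent to $\BIS$ under AP-reductions.
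\item[\rm(d)] {\rm\cite[Theorem 6]{Chen}} A Boolean language of unary and binary log-supermodular functions is AP-reducible to $\BIS$.
\end{itemize}
\end{theorem}

\myparagraph{Entropy and concentration}
We write $\Ent$ for entropy and $h$ for the binary entropy function, both with natural logarithms. Recall that $|h(s)-h(t)|\le h(|s-t|)$. Also, every random element $\xi$ of a finite set satisfies
\begin{equation}\label{eq:Gibbs}
\Ent(\xi)+\EE\,\varphi(\xi)\le\ln\sum_{z}e^{\varphi(z)},
\end{equation}
with equality when the law of $\xi$ is proportional to $e^{\varphi}$.

\begin{theorem}\label{th:conc}\leavevmode
\begin{itemize}
\item[\rm(a)] {\rm\cite{Marton}} A random $Y\in\{0,1\}^k$ can be coupled with a vector $Y'$ of independent bits with the same marginals so that $\EE\|Y-Y'\|_1\le\sqrt{kD/2}$, where $D=\sum_i\Ent(Y_i)-\Ent(Y)$.
\item[\rm(b)] {\rm\cite{McDiarmid}} Suppose that a function of $k$ independent variables changes by at most $c$ when one variable changes. Then it deviates from its mean by more than $\eta$ with probability at most $2\exp(-2\eta^2/(kc^2))$.
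\end{itemize}
\end{theorem}

\section{Frustration and the induced lattice}\label{sec:frustration}

Fix a ferromagnetic language $\Phi$, a ferromagnetic interaction $B\in\Phi$ and a field $w$. The case without a field is $w\equiv1$.

\myparagraph{The metric of $B$}
Put $\ell=-\ln B$, with values in $[0,\infty]$. Let $\mu_B(x,y)$ be the least $\ell$-length of a walk from $x$ to $y$. This is a metric, and $\mu_B\le\ell$. Let $H=H_{\mu_B}$. A shortest path between the ends of an edge of $H$ has no interior vertex, so $\ell=\mu_B$ on the edges of $H$.

\myparagraph{Limits of gadgets}
Let $\calC$ be the set of pointwise limits of positive multiples of gadget functions of $(\Phi,w)$. It is closed under limits, positive scaling and products. It is also closed under permuting arguments, adding dummy arguments, fixing an argument to a constant, and summing over an argument with weight $w$. Taking high powers shows that
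\begin{equation}\label{eq:argmax}
G\in\calC,\ G\not\equiv0\quad\Longrightarrow\quad \chi_{\arg\max G}\in\calC .
\end{equation}
For an edge $ab$ of $H$, the function $B(a,x)B(x,b)$ is largest exactly on $\{a,b\}$. Hence $\chi_{\{a,b\}}\in\calC$. Also $w\in\calC$, since $\sum_yw(y)B(x,y)^M\to w(x)$ as $M\to\infty$.

The following is a counting analogue of condition (MC) from~\cite{TZ}.

\begin{definition}
The pair $(\Phi,w)$ is {\em frustrated} if $\chi_{\{(a,b),(b,a)\}}\in\calC$ for some edge $ab$ of $H$.
\end{definition}

This indicator is not log-supermodular on any lattice, because $(a,b)\vee(b,a)$ has equal coordinates. So if all gadget functions are log-supermodular on some lattice, then $(\Phi,w)$ is not frustrated.

\begin{theorem}\label{th:hard}
If $(\Phi,w)$ is frustrated, then computing $Z_w$ is hard. Moreover, some instance $\calI$ has a $2$-cover $\calI'$ with $Z_w(\calI')>Z_w(\calI)^2$.
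\end{theorem}

\begin{theorem}\label{th:structure}
If $(\Phi,w)$ is not frustrated, then $H$ is the covering graph of a modular lattice on $V$ with the following properties.
\begin{itemize}
\item[\rm(a)] $\mu_B(x,y)=v(x\vee y)-v(x\wedge y)$ for a positive valuation $v$.
\item[\rm(b)] Every function in $\calC$ is log-supermodular.
\item[\rm(c)] If $a$ covers $m$ and $j$ covers $a$, then
\[
w(m)\,w(j)\ \ge\ w(a)\sum_{b:\ m\prec b\prec j,\ b\ne a}w(b).
\]
\item[\rm(d)] If $w$ is constant, then the lattice is distributive.
\end{itemize}
\end{theorem}

An inequality of the same shape as (c) bounds the number of ``bristles'' in the classification of~\cite{FGZ}.

\begin{theorem}\label{th:alg}
Every log-supermodular language on $\{0,1\}$ is approximable.
\end{theorem}

\begin{proposition}\label{prop:BIS}
$\BIS$ is AP-reducible to every ferromagnetic language, with $w\equiv1$.
\end{proposition}

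We now derive the results of the introduction, except for Theorem~\ref{th:fields}(b), which is proved in Section~\ref{sec:field}.

\begin{proof}[Proof of Theorems~\ref{th:main}, \ref{th:covers} and~\ref{th:fields}(a)]
Suppose that $\Phi$ is log-supermodular on a distributive lattice. The Boolean encoding multiplies the number of variables by a constant, so Theorem~\ref{th:alg} and Proposition~\ref{prop:BIS} give Theorem~\ref{th:main}(a). The encoding takes covers to covers, so Theorem~\ref{th:Ruozzi} gives (i)$\Rightarrow$(ii) in Theorem~\ref{th:covers}. The implication (ii)$\Rightarrow$(iii) is trivial.

If there is no such lattice, then $(\Phi,1)$ is frustrated by Theorem~\ref{th:structure}(b,d). Theorem~\ref{th:hard} then gives Theorem~\ref{th:main}(b) and (iii)$\Rightarrow$(i). In the same way, Theorems~\ref{th:structure}(b) and~\ref{th:hard} give Theorem~\ref{th:fields}(a).
\end{proof}

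\begin{proof}[Proof of Theorem~\ref{th:metric}]
Here $B=e^{-\beta\mu}$ and $\mu_B=\beta\mu$. Suppose that $(\Phi,1)$ is not frustrated, and embed the distributive lattice of Theorem~\ref{th:structure} in a cube. By part (a), $\mu$ is a weighted Hamming metric. By part (b), each $U\in F$ is a sublattice. Thus $\mu$ is $F$-distributive. Consequently, if $\mu$ is not $F$-distributive, then the problem is hard by Theorem~\ref{th:hard}.

Now let $\mu$ be $F$-distributive. Then $\Phi$ is log-supermodular on $V\subseteq\{0,1\}^d$, and Theorem~\ref{th:main}(a) applies. In the Boolean encoding, $B$ is a product of binary log-supermodular functions. A sublattice of a cube is closed under majority, so it is determined by its unary and binary projections, which are again sublattices. Hence every term factors into log-supermodular functions of arity at most two. Theorem~\ref{th:known}(d) completes the proof.
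\end{proof}

\begin{remark}
In~\cite{DK} lists also appear as soft costs $\mu(x,U)=\min_{u\in U}\mu(x,u)$. Replacing $\chi_U$ by $e^{-\beta\mu(\cdot,U)}$ does not move the boundary between approximable and hard. Indeed, $\chi_U$ still belongs to $\calC$ by~\eqref{eq:argmax}. If $\mu$ is $F$-distributive, then $\mu(\cdot,U)$ is submodular, being a partial minimum of a submodular function over a sublattice.
\end{remark}

\begin{remark}
The proof of Theorem~\ref{th:main} only needs $B$ to be a multiple of a gadget function. For example, it covers languages with constants that contain $A=e^{-\beta\nu}$ for a directed metric $\nu$ in the sense of~\cite{HM}: take $B(x,y)=A(x,y)A(y,x)$.
\end{remark}

\begin{remark}
The criterion of Theorem~\ref{th:main} can be tested in time polynomial in the size of the tables of $\Phi$. If it holds, then $(\Phi,1)$ is not frustrated by Theorem~\ref{th:AD}, so it holds for the lattice of Theorem~\ref{th:structure}. In that lattice $x\preceq y$ if and only if $\mu_B(o,x)+\mu_B(x,y)=\mu_B(o,y)$, where $o$ is the least element. It suffices to try the $q$ choices of $o$.
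\end{remark}

\section{Proofs}\label{sec:proofs}

In Sections~\ref{sec:orientation}--\ref{sec:structure} we assume that $(\Phi,w)$ is not frustrated. We write $\mu=\mu_B$, and intervals $I(x,y)$ refer to this metric.

\subsection{Orienting $H$}\label{sec:orientation}

\begin{lemma}\label{lemma:orientation}
The edges of $H$ can be oriented so that every binary $G\in\calC$ satisfies
\begin{equation}\label{eq:minor}
G(a,c)\,G(b,d)\ \ge\ G(a,d)\,G(b,c)\qquad\text{whenever } a\to b \text{ and } c\to d .
\end{equation}
\end{lemma}

\begin{proof}
An {\em arc} is an ordered pair $p=(a,b)$ of adjacent vertices. Its reverse is $\bar p=(b,a)$. For arcs $p=(a,b)$ and $r=(c,d)$ put
\[
\det\nolimits_{p,r}G=G(a,c)G(b,d)-G(a,d)G(b,c).
\]
Write $p\sim r$ if $\det_{p,r}G>0$ for some $G\in\calC$.

This relation is reflexive (take $G=B$) and symmetric (transpose $G$). It is also transitive. Indeed, for $G,G'\in\calC$ the function
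\[
G''(x,z)=\sum_y w(y)\,\chi_{\{c,d\}}(y)\,G(x,y)\,G'(y,z)
\]
belongs to $\calC$, and $\det_{p,r'}G''=w(c)w(d)\det_{p,r}G\,\det_{r,r'}G'$ for every arc $r'$. Finally, $p\sim r$ implies $\bar p\sim\bar r$.

We claim that $p\not\sim\bar p$ for every arc $p=(a,b)$. Otherwise some $G\in\calC$ has $G(a,b)G(b,a)>G(a,a)G(b,b)$. Scale the function $G(x,y)G(y,x)\chi_{\{a,b\}}(x)\chi_{\{a,b\}}(y)$ to obtain $G_1\in\calC$ with $G_1(a,b)=G_1(b,a)=1$. The values $s=G_1(a,a)$ and $t=G_1(b,b)$ satisfy $st<1$.

Let $\rho=B(a,b)\in(0,1)$. Multiply $G_1^k$ by a power of $B(x,a)B(y,a)/\rho$ or of $B(x,b)B(y,b)/\rho$. The values at $(a,b)$ and $(b,a)$ remain $1$. The two diagonal values become $s^k\rho^{-i}$ and $t^k\rho^{i}$, where $i$ is any integer we choose. For large $k$ the interval $(s^k,t^{-k})$ contains an integer power of $\rho$ (here $t^{-k}=\infty$ if $t=0$). So both diagonal values can be made smaller than $1$. By~\eqref{eq:argmax} the pair $(\Phi,w)$ is frustrated, a contradiction.

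Thus reversal groups the classes of $\sim$ into pairs of distinct classes. Choose one class from each pair, and orient $H$ by the chosen arcs. If $p,r$ are chosen and $\det_{p,r}G<0$, then $p\sim\bar r$. This would make $\bar r$ chosen as well, which is impossible.
\end{proof}

Fix such an orientation. Its reverse also satisfies~\eqref{eq:minor}, so each statement below has a dual. Write $a\preceq b$ if there is a directed path, possibly trivial, from $a$ to $b$. If $G$ is strictly positive, multiplying~\eqref{eq:minor} over all pairs of edges of two directed paths shows that~\eqref{eq:minor} holds whenever $a\preceq b$ and $c\preceq d$.

For $M\ge1$ define
\[
P_M(z_0,z_q)=\sum_{z_1,\dots,z_{q-1}}\ \prod_{i=1}^{q-1}w(z_i)\ \prod_{i=1}^{q}B(z_{i-1},z_i)^M .
\]
This function belongs to $\calC$. Since $\ell(z,z)=0$, the least length of a walk with $q$ steps from $x$ to $y$ is $\mu(x,y)$. Hence $P_M$ is strictly positive, and as $M\to\infty$,
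\begin{equation}\label{eq:P}
-\tfrac1M\ln P_M(x,y)\to\mu(x,y),\qquad P_M(x,y)\to w(x)^{q-1}\,{\bf 1}[x=y].
\end{equation}
Applying~\eqref{eq:minor} to $P_M$ and passing to the limit gives
\begin{equation}\label{eq:monge}
\mu(a,c)+\mu(b,d)\le\mu(a,d)+\mu(b,c)\qquad\text{whenever }a\preceq b\text{ and }c\preceq d .
\end{equation}
Together with the triangle inequality, this yields
\begin{equation}\label{eq:additive}
\mu(a,b)+\mu(b,c)=\mu(a,c)\qquad\text{whenever }a\preceq b\preceq c .
\end{equation}
Taking $c=a$ shows that $\preceq$ is a partial order. If $a\to c$, then $I(a,c)=\{a,c\}$, so~\eqref{eq:additive} shows that $c$ covers $a$. Therefore the oriented graph $H$ is the Hasse diagram of $\preceq$.

\begin{lemma}\label{lemma:median}
If $m\preceq a$ and $m\preceq b$, then $m,a,b$ have a median.
\end{lemma}

\begin{proof}
Choose a positive integer $R$ such that $R\,(\mu(a,y)+\mu(y,b)-\mu(a,b))>2\max\mu$ for all $y\notin I(a,b)$. The function
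\[
G_M(x,z)=\sum_y w(y)\,P_M(x,y)\,P_M(y,z)\,\bigl(P_M(a,y)P_M(y,b)\bigr)^R
\]
is strictly positive and belongs to $\calC$. By~\eqref{eq:P}, $-\frac1M\ln G_M$ tends to $R\mu(a,b)+\varphi$, where
\[
\varphi(x,z)=\min_{y\in I(a,b)}\bigl(\mu(x,y)+\mu(y,z)\bigr).
\]
Inequality~\eqref{eq:minor} for $m\preceq a$ and $m\preceq b$ gives $\varphi(m,m)+\varphi(a,b)\le\varphi(m,b)+\varphi(a,m)$. Note that $\varphi(x,z)=\mu(x,z)$ if $x$ or $z$ lies in $I(a,b)$. So a point $y\in I(a,b)$ nearest to $m$ satisfies
\[
2\mu(m,y)+\mu(a,y)+\mu(y,b)\le\mu(m,a)+\mu(m,b).
\]
By the triangle inequality, $y\in I(m,a)\cap I(m,b)$.
\end{proof}

\subsection{Counting points in intervals}

When~\eqref{eq:monge} holds with equality, inequality~\eqref{eq:minor} constrains the numbers of minimizers. Define
\[
S(x,z)=\{y:\ell(x,y)+\ell(y,z)=\mu(x,z)\}\ \subseteq\ I(x,z).
\]
Then $S(x,x)=\{x\}$, and $S(x,z)=\{x,z\}$ if $xz$ is an edge of $H$. For a function $\sigma$ on $V$ and a set $Y\subseteq V$ we write $\sigma(Y)=\sum_{y\in Y}\sigma(y)$.

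\begin{lemma}\label{lemma:count}
Let $a\to b$ and $c\to d$, and suppose that~\eqref{eq:monge} holds with equality for these edges. Let $u\in\calC$ be unary and put $\sigma=wu$. Then
\[
\sigma(S(a,c))\;\sigma(S(b,d))\ \ge\ \sigma(S(a,d))\;\sigma(S(b,c)).
\]
\end{lemma}

\begin{proof}
The function $Q_M(x,z)=\sum_y\sigma(y)B(x,y)^MB(y,z)^M$ belongs to $\calC$, and $e^{M\mu(x,z)}Q_M(x,z)\to\sigma(S(x,z))$. Apply~\eqref{eq:minor} to $Q_M$, multiply both sides by $e^{M(\mu(a,c)+\mu(b,d))}=e^{M(\mu(a,d)+\mu(b,c))}$, and let $M\to\infty$.
\end{proof}

\begin{lemma}\label{lemma:square}
Let $m\to a$ and $m\to b$ with $a\ne b$. Then there is a vertex $j$ with $a\to j$, $b\to j$ and $I(a,b)=\{m,a,b,j\}$. Moreover, $u(m)u(j)\ge u(a)u(b)$ for every unary $u\in\calC$.
\end{lemma}

\begin{proof}
Put $s=\mu(m,a)$ and $t=\mu(m,b)$. A median of $m,a,b$ exists by Lemma~\ref{lemma:median}, and it lies in $\{m,a\}\cap\{m,b\}$. So it is $m$, and $\mu(a,b)=s+t$. Hence~\eqref{eq:monge} is an equality for the edges $m\to a$ and $m\to b$. For unary $u\in\calC$ and $\sigma=wu$, Lemma~\ref{lemma:count} gives
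\[
\sigma(m)\,\sigma(I(a,b))\ge(\sigma(m)+\sigma(a))(\sigma(m)+\sigma(b)).
\]
With $Y=I(a,b)-\{m,a,b\}$, this simplifies to
\begin{equation}\label{eq:Y}
\sigma(m)\,\sigma(Y)\ge\sigma(a)\,\sigma(b).
\end{equation}
Taking $u\equiv1$ shows that $Y\ne\varnothing$.

We claim that $a\to y$ and $b\to y$ for every $y\in Y$. Take a shortest $a$-$b$ path in $H$ through $y$. It avoids $m$, since otherwise $y$ would lie in $I(a,m)$ or in $I(m,b)$. Let $j$ be the vertex after $a$ on this path. Then $j\notin\{m,a,b\}$ and $\mu(j,b)=s+t-\mu(a,j)$.

If $j\to a$, then~\eqref{eq:monge} for $j\to a$ and $m\to b$ gives $\mu(j,m)+\mu(a,j)\le s$. This would put $j$ in $I(a,m)=\{a,m\}$. So $a\to j$. Hence $m\preceq j$, and $\mu(m,j)=s+\mu(a,j)$ by~\eqref{eq:additive}.

By Lemma~\ref{lemma:median}, the triple $m,j,b$ has a median, which must be $m$ or $b$. Therefore
\[
2\mu(a,j)-t=\mu(m,j)-\mu(j,b)\in\{-t,t\},
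\]
and so $\mu(a,j)=t$. Symmetrically, the vertex $j'$ before $b$ on the path satisfies $b\to j'$ and $\mu(b,j')=s$. Now $j$ and $j'$ lie on the same shortest path, both at distance $t$ from $a$. Thus $j=j'=y$, which proves the claim.

Fix $j\in Y$. The dual of the claim, applied to $a\to j$ and $b\to j$, shows that $y\to a$ for every $y\in I(a,b)-\{j,a,b\}$. No such $y$ can belong to $Y$, so $Y=\{j\}$.

Finally, apply~\eqref{eq:Y} to $u^k$, take $k$-th roots, and let $k\to\infty$. This gives $u(m)u(j)\ge u(a)u(b)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:structure}}\label{sec:structure}

\myparagraph{(a)}
Let $x,y\in V$. Among the shortest $x$-$y$ paths in $H$, choose one that maximizes the sum of $|\{z':z'\preceq z\}|$ over its vertices $z$. It contains no subpath $a\leftarrow m\to b$. Indeed, replacing $m$ by the vertex $j$ of Lemma~\ref{lemma:square} would keep the length and increase the sum. So the path first ascends and then descends, and $I(x,y)$ contains a common upper bound of $x$ and $y$. Dually, it contains a common lower bound.

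In particular, $V$ has a least element $o$. Put $v(x)=\mu(o,x)$. By~\eqref{eq:additive}, $\mu(x,y)=v(y)-v(x)$ whenever $x\preceq y$. So traversing an edge forwards increases $v$ by the length of the edge, and traversing it backwards decreases $v$. It follows that
\begin{equation}\label{eq:order}
\mu(x,y)\le v(y)-v(x)\quad\Longrightarrow\quad x\preceq y .
\end{equation}

Let $z\in I(x,y)$ be a common upper bound of $x,y$, so that $\mu(x,y)=2v(z)-v(x)-v(y)$. Let $z'$ be any common upper bound. Inequality~\eqref{eq:monge} for $x\preceq z$ and $y\preceq z'$ gives
\[
\mu(z,z')\le\mu(x,z')+\mu(z,y)-\mu(x,y)=v(z')-v(z).
\]
By~\eqref{eq:order}, $z\preceq z'$. Thus $z=x\vee y$. Dually, $x\wedge y$ exists and lies in $I(x,y)$. Therefore
\[
2v(x\vee y)-v(x)-v(y)=\mu(x,y)=v(x)+v(y)-2v(x\wedge y).
\]
So $v$ is a positive valuation, the lattice is modular, and $\mu(x,y)=v(x\vee y)-v(x\wedge y)$.

\myparagraph{(b)}
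First let $G\in\calC$ be strictly positive, of arity $k$. The lattice $V^k$ is modular. By Lemma~\ref{lemma:local}, it suffices to consider distinct $x,y\in V^k$ that both cover $x\wedge y$. Each of them differs from $x\wedge y$ in one coordinate. Fix all the other arguments of $G$. If the two coordinates are different, the required inequality is~\eqref{eq:minor}. If they are the same, it is the last assertion of Lemma~\ref{lemma:square}.

Now let $G\in\calC$ be any function that is not identically zero. We smooth it, in analogy with the treatment of infinite costs in~\cite{DK}. The function
\[
x\mapsto\sum_{y\in V^k}G(y)\prod_{i=1}^k w(y_i)P_M(x_i,y_i)
\]
is strictly positive and belongs to $\calC$, so it is log-supermodular. By~\eqref{eq:P} it tends to $G(x)\prod_iw(x_i)^q$, which is therefore log-supermodular too. Apply this conclusion to $G^R$, take $R$-th roots, and let $R\to\infty$. We obtain that $G$ is log-supermodular.

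\myparagraph{(c)}
We may assume that there is some $b\ne a$ with $m\prec b\prec j$. The interval $[m,j]$ has length two, so $a\wedge b=m$ and $a\vee b=j$. By part (b) the function $B(m,\cdot)$ is log-supermodular. Hence
\[
\ell(m,j)\le\ell(m,a)+\ell(m,b)=v(a)+v(b)-2v(m)=\mu(m,j).
\]
So $m,j\in S(m,j)$. Every other element of $[m,j]$ is adjacent to both $m$ and $j$, and also lies in $S(m,j)$.

By~\eqref{eq:additive}, inequality~\eqref{eq:monge} is an equality for the edges $m\to a$ and $a\to j$. Lemma~\ref{lemma:count} with $u\equiv1$ gives
\[
(w(m)+w(a))\,(w(a)+w(j))\ \ge\ w([m,j])\;w(a).
\]
Cancelling common terms gives (c).

\myparagraph{(d)}
If $w$ is constant, part (c) says that an interval of length two has at most two interior elements. Suppose that the lattice is not distributive. The following standard argument produces an interval of length two with three interior elements.

Take a diamond $x,y,z$ with common meet $m$, and measure ranks from $m$. By modularity, $x,y,z$ have the same rank $k\ge1$ and their join has rank $2k$. Choose $x'$ of rank $1$ with $m\prec x'\preceq x$. Both $x'\vee y$ and $x'\vee z$ have rank $k+1$. Hence the elements
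\[
y'=y\wedge(x'\vee z),\qquad z'=z\wedge(x'\vee y),\qquad j=(x'\vee y)\wedge(x'\vee z)
\]
have ranks $1$, $1$ and $2$. The elements $x',y',z'$ lie in $[m,j]$. They are distinct because their pairwise meets equal $m$. This is a contradiction. \qed

\subsection{Proof of Theorem~\ref{th:fields}(b)}\label{sec:field}

We use a weighted version of Theorem~\ref{th:AD}. Related extensions to non-distributive lattices, under a ``setwise'' condition on the weights, appear in~\cite{CU}.

\begin{lemma}\label{lemma:weightedAD}
Let $w$ be a positive function on a lattice. Suppose that, for all $m\prec j$, the sum of $w(x)w(y)$ over the unordered incomparable pairs $\{x,y\}$ with $x\wedge y=m$ and $x\vee y=j$ is at most $w(m)w(j)$. If nonnegative functions $f_1,\dots,f_4$ satisfy $f_1(x)f_2(y)\le f_3(x\vee y)f_4(x\wedge y)$ for all $x,y$, then
\[
\Bigl(\sum wf_1\Bigr)\Bigl(\sum wf_2\Bigr)\le\Bigl(\sum wf_3\Bigr)\Bigl(\sum wf_4\Bigr).
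\]
\end{lemma}

\begin{proof}
Let $Q$ be a sublattice isomorphic to a cube, with complementation $x\mapsto\bar x$. The four functions $f_1(x)f_2(\bar x)$, $f_2(x)f_1(\bar x)$, $f_3(x)f_4(\bar x)$ and $f_4(x)f_3(\bar x)$ satisfy the hypothesis of Theorem~\ref{th:AD} on $Q$. The first two have equal sums, and so do the last two. We obtain the known refinement (cf.~\cite{Christofides})
\[
\sum_{x\in Q}f_1(x)f_2(\bar x)\le\sum_{x\in Q}f_3(x)f_4(\bar x).
\]
Put $E(x,y)=f_3(x)f_4(y)+f_3(y)f_4(x)-f_1(x)f_2(y)-f_1(y)f_2(x)$. Cubes of dimension $0$ and $1$ show that $E(x,y)\ge0$ for comparable $x,y$. Cubes of dimension $2$ show that $E(x,y)\ge-E(x\wedge y,x\vee y)$ for incomparable $x,y$.

The right side of the desired inequality minus the left side is $\frac12\sum_{x,y}w(x)w(y)E(x,y)$. Group the pairs by their meet and join. By the assumption on $w$, each group has a nonnegative sum.
\end{proof}

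Now let $w(x)=q^{r(x)^2}$ on a modular lattice. For incomparable $x,y$ with meet $m$ and join $j$ we have
\[
r(m)^2+r(j)^2-r(x)^2-r(y)^2=2\,(r(x)-r(m))\,(r(y)-r(m))\ge2 .
\]
So $w(x)w(y)\le q^{-2}w(m)w(j)$, and $w$ satisfies the assumption of the lemma.

Let $G$ be log-supermodular, and let $z,z'$ be values of all its arguments but the last. Apply the lemma to $G(z,\cdot)$, $G(z',\cdot)$, $G(z\vee z',\cdot)$ and $G(z\wedge z',\cdot)$. This shows that $\sum_yw(y)G(\cdot,y)$ is log-supermodular. The theorem follows by summing over one variable at a time. \qed

\section{Complexity proofs}\label{sec:complexity}

\subsection{Proof of Theorem~\ref{th:alg}: the algorithm}

We reduce the estimation of $\ln Z$ to one submodular minimization problem. The use of randomly perturbed optimization for this purpose follows Hazan and Jaakkola~\cite{HJ}. The analysis uses the entropy argument behind random pinning~\cite{Montanari,RT} and sample averages as in multistage stochastic optimization~\cite{SS}.

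Let $\calI$ be a Boolean instance with $n\ge1$ variables, and let $g=\ln W_\calI$, with values in $\RR\cup\{-\infty\}$. Given $\varepsilon\in(0,1)$, choose positive integers $\lambda$, $K\ge2$, $T$ and $N$, in this order, so that
\begin{equation}\label{eq:constants}
e^{-\lambda}\le\varepsilon,\qquad h\Bigl(\frac1K\Bigr)+\frac\lambda K\le\varepsilon,\qquad \frac{2\lambda}{\sqrt T}\le\varepsilon,\qquad \frac{2\varepsilon^2N}{T^2\lambda^2}\ge\ln\bigl(16T(K+1)\bigr).
\end{equation}
These constants depend only on $\varepsilon$. Assign each variable independently and uniformly to one of $T$ batches $A_1,\dots,A_T$.

\myparagraph{A multistage problem}
The batches are labeled in turn. At stage $t$ we choose a bias for each variable of $A_t$ and receive its entropy as a reward. Independent bits with these biases are then drawn. We may change any of the bits, at a price of $\lambda$ each.

Formally, for $p\in\{0,\dots,K\}^{A_t}$, $\theta\in\{1,\dots,K\}^{A_t}$ and $y\in\{0,1\}^{A_t}$ put
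\[
R_t(p,\theta,y)=\sum_{i\in A_t}\Bigl(h(p_i/K)-\lambda\,\bigl|\,y_i-{\bf 1}[\theta_i\le p_i]\,\bigr|\Bigr).
\]
Define functions $U_t$ on the labelings of $A_1\cup\dots\cup A_t$ by $U_T=g$ and
\begin{equation}\label{eq:recursion}
U_{t-1}(x)=\max_p\ \EE_\theta\ \max_y\ \bigl[R_t(p,\theta,y)+U_t(x,y)\bigr],
\end{equation}
where $\theta$ is uniform. The value $U_t(x)$ is finite exactly when $x$ is {\em feasible}, that is, when it extends to a labeling of positive weight.

For each $t$ the algorithm draws $N$ independent samples $\theta^{t,1},\dots,\theta^{t,N}$. Define $\widehat U_t$ in the same way as $U_t$, with $\EE_\theta$ replaced by the average over these samples. The algorithm returns $\widehat U_0$. This value is $-\infty$ exactly when $Z=0$, so in the next two lemmas we assume that $Z>0$.

\begin{lemma}\label{lemma:ideal}
With probability at least $7/8$ over the batches, $\ln Z-2\varepsilon n\le U_0\le\ln Z+\varepsilon n$.
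\end{lemma}

\begin{proof}
{\em Upper bound.} Let $\Psi_t(x)$ be the logarithm of the total weight of all extensions of $x$. Fix a feasible labeling $x$ of the first $t-1$ batches and a vector $p$. Put $\xi_i={\bf 1}[\theta_i\le p_i]$, so that $\Ent(\xi)=\sum_ih(p_i/K)$. By~\eqref{eq:Gibbs},
\begin{align*}
\EE_\theta\max_y\bigl[R_t(p,\theta,y)+\Psi_t(x,y)\bigr]
&=\Ent(\xi)+\EE\max_y\bigl[\Psi_t(x,y)-\lambda\|y-\xi\|_1\bigr]\\
&\le\ln\sum_{z}\sum_{y}e^{\Psi_t(x,y)-\lambda\|y-z\|_1}
=\Psi_{t-1}(x)+|A_t|\ln(1+e^{-\lambda}).
\end{align*}
Backward induction from $U_T=\Psi_T$ gives $U_0\le\ln Z+ne^{-\lambda}$.

{\em Lower bound.} Let $X$ have law $W_\calI/Z$, and let $X_{<t}$ be its restriction to the first $t-1$ batches. Fix a feasible value $x$ of $X_{<t}$. Let $Y$ have the law of $X_{A_t}$ given $X_{<t}=x$, and put $D_t(x)=\sum_i\Ent(Y_i)-\Ent(Y)\ge0$.

Choose $p$ so that $p_i/K$ is within $1/K$ of $\EE Y_i$. Then $\sum_ih(p_i/K)\ge\Ent(Y)-|A_t|\,h(1/K)$. Couple $Y$ with $Y'$ by Theorem~\ref{th:conc}(a), and couple $Y'$ with $\xi$ coordinate by coordinate. This gives
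\[
\EE\|Y-\xi\|_1\le\sqrt{|A_t|D_t(x)/2}+|A_t|/K .
\]
Taking $y=Y$ in~\eqref{eq:recursion} and using~\eqref{eq:constants}, we obtain
\[
U_{t-1}(x)\ge\Ent(Y)+\EE\,U_t(x,Y)-\varepsilon|A_t|-\lambda\sqrt{|A_t|D_t(x)/2}.
\]
Average over $x=X_{<t}$ and sum over $t$. We have $\Ent(X)+\EE g(X)=\ln Z$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:lower}
U_0\ge\ln Z-\varepsilon n-\lambda\sqrt{nD/2},\qquad\text{where}\quad D=\sum_t\sum_{i\in A_t}\Ent(X_i\mid X_{<t})-\Ent(X)\ge0 .
\end{equation}

It remains to bound $D$. Generate the batches from independent uniform numbers $\tau_i\in[0,1)$ by putting $i$ in batch $\lfloor T\tau_i\rfloor+1$. Define
\[
\phi_i(s)=\EE_\tau\,\Ent\bigl(X_i\mid (X_j: j\ne i,\ \tau_j<s)\bigr).
\]
This function is nonincreasing and takes values in $[0,\ln2]$. The chain rule, applied in the order of increasing $\tau_i$, gives $\Ent(X)=\sum_i\int_0^1\phi_i(s)\,ds$. Hence
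\[
\EE_\tau D=\sum_{i=1}^n\Bigl(\frac1T\sum_{t=1}^{T}\phi_i\Bigl(\frac{t-1}{T}\Bigr)-\int_0^1\phi_i(s)\,ds\Bigr)\le\frac{n\ln2}{T}.
\]
By Markov's inequality, $D\le 8n/T$ with probability at least $7/8$. In that case $\lambda\sqrt{nD/2}\le2\lambda n/\sqrt T\le\varepsilon n$, and~\eqref{eq:lower} gives the claim.
\end{proof}

\begin{lemma}\label{lemma:sample}
For any fixed batches, $|\widehat U_0-U_0|\le\varepsilon n$ with probability at least $7/8$.
\end{lemma}

\begin{proof}
Fix $t$, a feasible $x$ and a vector $p$, and consider
\[
\frac1N\sum_{k=1}^N\max_y\bigl[R_t(p,\theta^{t,k},y)+U_t(x,y)\bigr].
\]
This is a function of at most $Nn$ independent variables, and changing one of them changes it by at most $\lambda/N$. By Theorem~\ref{th:conc}(b) and~\eqref{eq:constants}, it deviates from its mean by more than $\varepsilon n/T$ with probability at most $2(16T(K+1))^{-n}$.

There are at most $T(K+1)^n$ triples $(t,x,p)$. So with probability at least $7/8$ no such deviation occurs. In that case, with maxima taken over feasible labelings,
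\[
\max|\widehat U_{t-1}-U_{t-1}|\le\max|\widehat U_t-U_t|+\varepsilon n/T\qquad(t=1,\dots,T).
\]
Since $\widehat U_T=U_T$, the lemma follows.
\end{proof}

\myparagraph{Computing $\widehat U_0$}
For each sequence $s\in\{1,\dots,N\}^{t}$ with $1\le t\le T$, introduce variables $y^s\in\{0,1\}^{A_t}$. For each sequence $s$ of length $t-1$, introduce variables $p^s\in\{0,\dots,K\}^{A_t}$. Write $s|t$ for the prefix of $s$ of length $t$. Unfolding the recursion shows that $\widehat U_0$ is the maximum of
\begin{equation}\label{eq:tree}
\sum_{t=1}^T\frac1{N^t}\sum_{|s|=t}R_t\bigl(p^{s|(t-1)},\theta^{t,s_t},y^s\bigr)\ +\ \frac1{N^T}\sum_{|s|=T}g\bigl(y^{s|1},\dots,y^{s|T}\bigr).
\end{equation}
The size of this expression is linear in the size of $\calI$, and all its variables range over chains.

Every term of~\eqref{eq:tree} is supermodular. For the terms of $g$ this is our assumption, and the terms $h(p_i/K)$ are unary. For bits $y_i,\xi_i$ we have $-|y_i-\xi_i|=2y_i\xi_i-y_i-\xi_i$, and $\xi_i={\bf 1}[\theta_i\le p_i]$ is nondecreasing in $p_i$. So the remaining terms are supermodular as well.

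The values in~\eqref{eq:tree} may be irrational. Round each $h(p/K)$ to a rational number within $\varepsilon/2$. If $\calI$ has $m\ge1$ terms, replace each function $\ln W$ by a rational supermodular function that is finite on the same set and differs from $\ln W$ there by at most $\varepsilon/(2m)$. Such a function is found by a linear program of constant dimension, consisting of the supermodular inequalities and a small rational box around $\ln W$. This program is feasible because $\ln W$ satisfies it.

These changes alter~\eqref{eq:tree} by at most $\varepsilon n$, and Theorem~\ref{th:known}(a) finds the new maximum in polynomial time. By Lemmas~\ref{lemma:ideal} and~\ref{lemma:sample}, the result is within $4\varepsilon n$ of $\ln Z$ with probability at least $3/4$. Replacing $\varepsilon$ by $\varepsilon/4$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{th:hard}: hardness}

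Let $ab$ be an edge of $H$ such that $G_0=\chi_{\{(a,b),(b,a)\}}$ belongs to $\calC$, and let $\rho=B(a,b)\in(0,1)$. The function
\[
J(x,z)=\frac{w(x)\,\chi_{\{a,b\}}(z)}{w(a)w(b)}\sum_yw(y)\,G_0(x,y)\,B(y,z)
\]
belongs to $\calC$. It equals $1$ at $(a,b)$ and $(b,a)$, equals $\rho$ at $(a,a)$ and $(b,b)$, and vanishes elsewhere.

Fix an integer $k\ge1$. Since $J^k\in\calC$, there are a gadget function $G$ and a rational $\kappa>0$ such that $\kappa G$ is within a factor $2$ of $J^k$ on $\{a,b\}^2$ and is at most $\rho^k$ elsewhere.

Let $\Gamma$ be a graph with $n$ vertices, $m$ edges and maximum degree at most $3$. Let $u(\Gamma)$ be the least number of edges left uncut by a bipartition. Orient $\Gamma$ arbitrarily and replace each edge by a copy of the gadget, obtaining an instance $\calI_\Gamma$. We claim that
\[
(\min w)^n\,2^{-m}\rho^{k\,u(\Gamma)}\ \le\ \kappa^mZ_w(\calI_\Gamma)\ \le\ w(V)^n\,2^m\rho^{k\,u(\Gamma)} .
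\]
For the lower bound, label the two sides of a maximum cut by $a$ and $b$. For the upper bound, take any labeling of the vertices of $\Gamma$, and separate the vertices labeled $b$ from the others. At least $u(\Gamma)$ edges are uncut, and each of them has $\kappa G\le2\rho^k$. Every other edge has $\kappa G\le2$.

Thus, for a constant $C$ that does not depend on $k$,
\begin{equation}\label{eq:cut}
\bigl|\,\ln Z_w(\calI_\Gamma)+m\ln\kappa+k\ln(1/\rho)\,u(\Gamma)\,\bigr|\le Cn .
\end{equation}
Choose $k$ so that $(C+1)/(k\ln(1/\rho))<\gamma$, where $\gamma$ is the constant of Theorem~\ref{th:known}(b). The gadget is now fixed. So $\calI_\Gamma$ has bounded degree and at most $C'n$ variables, for a constant $C'$.

An estimate of $\ln Z_w(\calI_\Gamma)$ with error at most $1/C'$ per variable has total error at most $n$. By~\eqref{eq:cut} it determines $u(\Gamma)$, and hence the maximum cut, within $\gamma n$. This proves hardness.

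For the last assertion, let $\Gamma$ be a cyclically oriented triangle and $\Gamma'$ a cyclically oriented hexagon. Then $\calI_{\Gamma'}$ is a $2$-cover of $\calI_\Gamma$, while $u(\Gamma)=1$ and $u(\Gamma')=0$. By~\eqref{eq:cut},
\[
\ln Z_w(\calI_{\Gamma'})-2\ln Z_w(\calI_\Gamma)\ge2k\ln(1/\rho)-12C ,
\]
which is positive for large $k$. \qed

\subsection{Proof of Proposition~\ref{prop:BIS}}

Let $ab$ be any edge of $H$ and put $\rho=B(a,b)$. Consider the functions
\[
G_1(x)=B(a,x)B(x,b)/\rho,\qquad G_2(x,y)=B(a,x)B(x,y)B(y,b)/\rho .
\]
Since $\ell\ge\mu_B$ and $ab$ is an edge of $H$, both are at most $1$. The first equals $1$ exactly on $\{a,b\}$, and the second exactly on $\{(a,a),(a,b),(b,b)\}$. Let $\eta\in(0,1)$ bound all their other values.

Take a system of constraints $x_i\le x_j$ with $i\ne j$ on $n$ Boolean variables, and let $S\ge1$ be its number of solutions. Apply $G_1^M$ to each variable and $G_2^M$ to each constrained pair. Up to a known power of $\rho$, this is an instance of $\Phi$ with two additional variables fixed to $a$ and $b$. After this normalization its partition function lies between $S$ and $S+q^n\eta^M$.

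Taking $M=O(n+\ln(1/\varepsilon))$ makes the relative error at most $\varepsilon$. This is an AP-reduction, and Theorem~\ref{th:known}(c) completes the proof. \qed

\section{Open questions}\label{sec:open}

\begin{itemize}
\item What is the complexity of computing $Z_w$ when $(\Phi,w)$ is not frustrated but its lattice is not distributive? Theorem~\ref{th:fields}(b) shows that this case occurs. The first example is the metric of $K_{2,3}$ in a field that strongly favors the two vertices of degree three. Neither our algorithm nor our hardness proof applies to it.
\item For the metric of a modular lattice, is the local inequality of Theorem~\ref{th:structure}(c) sufficient for the absence of frustration?
\item Thapper and \v{Z}ivn\'y~\cite{TZ} classified minimization for all finite-valued languages. Is there a classification at positive temperature if the ferromagnetic interaction is replaced by a weaker assumption, namely that all weights are positive and each label is the unique maximizer of some unary function?
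\end{itemize}

\begin{thebibliography}{99}\small

\bibitem{AD} R.~Ahlswede and D.~E. Daykin. An inequality for the weights of two families of sets, their unions and intersections. {\em Z. Wahrsch. Verw. Gebiete}, 43:183--185, 1978.

\bibitem{BK} P.~Berman and M.~Karpinski. On some tighter inapproximability results. In {\em ICALP}, 1999.

\bibitem{Birkhoff} G.~Birkhoff. {\em Lattice Theory}. American Mathematical Society, third edition, 1967.

\bibitem{BDGJM} A.~Bulatov, M.~Dyer, L.~A. Goldberg, M.~Jerrum, and C.~McQuillan. The expressibility of functions on the Boolean domain, with applications to counting CSPs. {\em J. ACM}, 60(5), 2013.

\bibitem{Chen} X.~Chen, M.~Dyer, L.~A. Goldberg, M.~Jerrum, P.~Lu, C.~McQuillan, and D.~Richerby. The complexity of approximating conservative counting CSPs. {\em J. Comput. Syst. Sci.}, 81(1), 2015. arXiv:1208.1783.

\bibitem{Christofides} D.~Christofides. A $q$-analogue of the four functions theorem. arXiv:0909.5137, 2009.

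\bibitem{CU} Correlation inequalities over congruence-uniform lattices. Preprint, arXiv:2612.36052, 2026.

\bibitem{DK} M.~Dvorak and V.~Kolmogorov. Generalized minimum $0$-extension problem and discrete convexity. {\em Math. Program.}, 209:279--322, 2025. arXiv:2109.10203.

\bibitem{DGGJ} M.~Dyer, L.~A. Goldberg, C.~Greenhill, and M.~Jerrum. The relative complexity of approximate counting problems. {\em Algorithmica}, 38(3), 2004.

\bibitem{DGJ} M.~Dyer, L.~A. Goldberg, and M.~Jerrum. An approximation trichotomy for Boolean \#CSP. {\em J. Comput. Syst. Sci.}, 76(3--4), 2010.

\bibitem{FGZ} J.~Focke, L.~A. Goldberg, and S.~\v{Z}ivn\'y. The complexity of approximately counting retractions to square-free graphs. {\em ACM Trans. Algorithms}, 17(3), 2021.

\bibitem{GJ} L.~A. Goldberg and M.~Jerrum. The complexity of ferromagnetic Ising with local fields. {\em Combin. Probab. Comput.}, 16(1), 2007.

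\bibitem{HJ} T.~Hazan and T.~Jaakkola. On the partition function and random maximum a-posteriori perturbations. In {\em ICML}, 2012.

\bibitem{Hirai} H.~Hirai. Discrete convexity and polynomial solvability in minimum $0$-extension problems. {\em Math. Program.}, 155:1--55, 2016.

\bibitem{HM} H.~Hirai and R.~Mizutani. Minimum $0$-extension problems on directed metrics. arXiv:2006.00153, 2020.

\bibitem{Karzanov98} A.~V. Karzanov. Minimum $0$-extensions of graph metrics. {\em European J. Combin.}, 19(1), 1998.

\bibitem{Karzanov04} A.~V. Karzanov. Hard cases of the multifacility location problem. {\em Discrete Appl. Math.}, 143, 2004.

\bibitem{KTZ} V.~Kolmogorov, J.~Thapper, and S.~\v{Z}ivn\'y. The power of linear programming for general-valued CSPs. {\em SIAM J. Comput.}, 44(1), 2015.

\bibitem{KZ} V.~Kolmogorov and S.~\v{Z}ivn\'y. The complexity of conservative valued CSPs. {\em J. ACM}, 60(2), 2013.

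\bibitem{LiuYin} J.~Liu and Y.~Yin. Approximating \#BIS in $\exp(\widetilde O(n^{1/3}))$ time. arXiv:2611.06657, 2026.

\bibitem{Marton} K.~Marton. A simple proof of the blowing-up lemma. {\em IEEE Trans. Inform. Theory}, 32(3), 1986.

\bibitem{McDiarmid} C.~McDiarmid. On the method of bounded differences. In {\em Surveys in Combinatorics}. Cambridge University Press, 1989.

\bibitem{Montanari} A.~Montanari. Estimating random variables from random sparse observations. {\em European Trans. Telecommunications}, 19(4), 2008.

\bibitem{Narang} I.~Narang. Separations between \#BIS and \#IS. arXiv:2610.38164, 2026.

\bibitem{RT} P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In {\em SODA}, 2012.

\bibitem{Ruozzi} N.~Ruozzi. The Bethe partition function of log-supermodular graphical models. In {\em NIPS}, 2012. arXiv:1202.6035.

\bibitem{SS} C.~Swamy and D.~B. Shmoys. Sampling-based approximation algorithms for multistage stochastic optimization. {\em SIAM J. Comput.}, 41(4), 2012.

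\bibitem{TZ} J.~Thapper and S.~\v{Z}ivn\'y. The complexity of finite-valued CSPs. {\em J. ACM}, 63(4), 2016.

\end{thebibliography}

\end{document}
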